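\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fn}{\mathfrak{n}}

\begin{document}

\begin{abstract}
This note concerns control systems that are approximately controllable in arbitrarily short time and shrink volume at a bounded rate. If such a system is incrementally stable in some continuous metric, then its state space is canonically a positively graded nilpotent Lie group, up to the choice of an origin. A continuous incremental Lyapunov function exists, and every such function depends only on the group error $x^{-1}x'$. The system is incrementally stable in the Euclidean sense after a homeomorphic change of coordinates if and only if the group is abelian. Every positively graded group occurs.
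\end{abstract}

\title[The hidden group of an incrementally stable system]{The hidden group of an incrementally stable system with small-time controllability and bounded dissipation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Control Systems and Stability Notions}

\subsection{Notation}
We write $\R_0^+=[0,\infty)$, and $\Vert\cdot\Vert$ is the Euclidean norm. The letter $Q$ always stands for a closed Euclidean ball of positive radius, and $\Vert Y\Vert_Q$ is the essential supremum of $\Vert Y\Vert$ on $Q$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. Composition of maps is written as juxtaposition. Convergence of maps is locally uniform unless stated otherwise.

A metric $\dd$ on $\R^n$ is \emph{continuous} if each $\dd(\cdot,y)$ is continuous in the Euclidean topology. It is then jointly continuous, by the triangle inequality. It is \emph{compatible} if it induces the Euclidean topology, and \emph{geodesic} if any $x,y$ are joined by a path of length $\dd(x,y)$.

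A connected, simply connected Lie group is \emph{positively graded} if its Lie algebra has a decomposition $\fn=\bigoplus_{\lambda>0}\fn_\lambda$ with $[\fn_\lambda,\fn_{\lambda'}]\subseteq\fn_{\lambda+\lambda'}$. Such a group is nilpotent. The \emph{nilradical} of a Lie group is the connected subgroup whose Lie algebra is the largest nilpotent ideal.

\subsection{Control systems}

\begin{definition}
A \emph{control system} $\Sigma=(\R^n,\mathsf U,\mathcal U,f)$ consists of:
\begin{itemize}
\item the state space $\R^n$ and a nonempty closed set $\mathsf U\subseteq\R^m$;
\item the set $\mathcal U$ of measurable, locally essentially bounded maps $\R_0^+\to\mathsf U$;
\item a continuous map $f:\R^n\times\mathsf U\to\R^n$ that is Lipschitz in the state on each compact subset of $\R^n\times\mathsf U$.
\end{itemize}
\end{definition}

Let $\xi_{x\upsilon}$ solve $\dot\xi=f(\xi,\upsilon)$, $\xi(0)=x$. All systems are assumed forward complete, so that $\xi_{x\upsilon}$ is defined on $\R_0^+$. The map $x\mapsto\xi_{x\upsilon}(t)$ is a \emph{transition map of duration $t$}. It is continuous and injective.

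\begin{definition}\label{def:hyp}
The system $\Sigma$ is \emph{small-time controllable} if for all $x,y\in\R^n$ there are transition maps $\phi_k$, with durations tending to zero, such that $\phi_kx\to y$.

It has \emph{bounded dissipation} if there are a constant $c\geq0$ and a Radon measure $\mu$ on $\R^n$ of full support such that
\[
\mu(\phi^{-1}(E))\leq e^{ct}\mu(E)
\]
for each Borel set $E$ and each transition map $\phi$ of duration $t$.
\end{definition}

Neither property depends on coordinates. If $f$ is continuously differentiable in the state and $\operatorname{tr}\frac{\partial f}{\partial x}\geq-c$, then Liouville's formula gives bounded dissipation with Lebesgue measure. Small-time controllability requires $\mathsf U$ to be unbounded. With unconstrained inputs, both properties hold for controllable linear systems, for forward complete systems $\ddot q=F(q)-\dot q+u$, and for the closed loops produced by the backstepping design of \cite[Theorem 3.1]{ZT}.

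\subsection{Stability notions}

\begin{definition}[\cite{ZT}]
The system $\Sigma$ is \emph{$\delta_\exists$-GAS with the metric $\dd$} if, for some $\beta\in\mathcal{KL}$,
\begin{equation}\label{gas}
\dd(\xi_{x\upsilon}(t),\xi_{x'\upsilon}(t))\leq\beta(\dd(x,x'),t)
\end{equation}
for all $t,x,x',\upsilon$. It is \emph{$\delta_\exists$-ISS with $\dd$} if, for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$,
\begin{equation}\label{iss}
\dd(\xi_{x\upsilon}(t),\xi_{x'\upsilon'}(t))\leq\beta(\dd(x,x'),t)+\gamma(\Vert\upsilon-\upsilon'\Vert_\infty)
\end{equation}
for all $t,x,x',\upsilon,\upsilon'$.
\end{definition}

The Euclidean metric gives Angeli's notions $\delta$-GAS and $\delta$-ISS \cite{Ang}. We say that $\Sigma$ is \emph{$\delta$-GAS in some coordinates} if \eqref{gas} holds with $\dd(x,x')=\Vert\Phi(x)-\Phi(x')\Vert$ for a homeomorphism $\Phi$ of $\R^n$ onto itself, and likewise for $\delta$-ISS.

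Arbitrary metrics were admitted in \cite{ZT} in order to remove the dependence on coordinates. This raises two questions. Which metrics can occur? Does one obtain anything more than $\delta$-GAS in other coordinates? The converse Lyapunov theorems of Zamani and Majumdar \cite{ZM}, which are the starting point of this note (see also \cite{ZWM}), take a continuous metric as given and require $\mathsf U$ to be compact. The differential theory \cite{LS,FS,AJP} works with Riemannian or Finsler metrics.

We answer both questions for continuous metrics and for systems with the two properties of Definition \ref{def:hyp}. The answer is that the dynamics determine a nilpotent group law on the state space. No symmetry is assumed, the metric need not be complete or smooth, and $f$ need not be globally Lipschitz or affine in the input.

The group comes from the following definition. Short-time limits of this kind are a familiar tool in controllability theory \cite{JK,BP}.

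\begin{definition}
For $t\geq0$, let $\cS_t$ be the set of limits of sequences of transition maps whose durations tend to $t$. The elements of $G=\cS_0$ are the \emph{instantaneous transitions} of $\Sigma$.
\end{definition}

These sets involve neither a metric nor a measure. We have $\id\in G$ and $\cS_s\cS_t\subseteq\cS_{s+t}$. If $\psi_k\in\cS_{t_k}$, $t_k\to t$ and $\psi_k\to\psi$, then $\psi\in\cS_t$.

\subsection{Instantaneous transitions}\label{sec:lemmas}
Throughout this subsection, $\Sigma$ is small-time controllable, has bounded dissipation, and satisfies \eqref{gas} with a continuous metric $\dd$. We fix a point $o\in\R^n$. By continuity of $\dd$ and Fatou's lemma, each $\psi\in\cS_t$ satisfies
\begin{equation}\label{basic}
\dd(\psi x,\psi y)\leq\beta(\dd(x,y),t),\qquad
\int\theta\circ\psi\,d\mu\leq e^{ct}\int\theta\,d\mu
\end{equation}
for all $x,y$ and all continuous $\theta\geq0$.

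The first lemma removes the overshoot in \eqref{basic}, using the weighted supremum customary in converse Lyapunov theory.

\begin{lemma}\label{lem:rho}
There are a compatible metric $\rho$ and a continuous function $\alpha:\R_0^+\to\R_0^+$, vanishing exactly at $0$, such that each $\psi\in\cS_t$ satisfies
\begin{align}
\rho(\psi x,\psi y)&\leq\rho(x,y)-\min\{t,1\}\,\alpha(\rho(x,y)),\label{decay}\\
\rho(\psi x,\psi y)&\leq2\beta(\rho(x,y),t).\label{decay2}
\end{align}
\end{lemma}

\begin{proof}
Let $\dd'(x,y)$ be the infimum of the $\dd$-diameters of continuous paths from $x$ to $y$. This is a metric with $\dd'\geq\dd$. Straight segments show that it is continuous. A path from $x$ that leaves a Euclidean ball about $x$ meets the boundary sphere, where $\dd(x,\cdot)$ has a positive minimum. Hence $\dd'$ is compatible. Applying \eqref{basic} to paths gives $\dd'(\psi x,\psi y)\leq\beta(\dd'(x,y),t)$.

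Put $w(s)=2-e^{-s}$ and
\[
\rho(x,y)=\sup\{w(s)\,\dd'(\chi x,\chi y):s\geq0,\ \chi\in\cS_s\}.
\]
Then
\begin{equation}\label{sandwich}
\dd'\leq\rho\leq2\beta(\dd',0).
\end{equation}
So $\rho$ is a compatible metric, and \eqref{decay2} holds.

Choose a continuous $T:(0,\infty)\to\R_0^+$ with $2\beta(r,T(r))\leq r/2$. Let $r=\rho(x,y)>0$, $\psi\in\cS_t$ and $\chi\in\cS_s$. If $s\geq T(r)$, then $w(s)\dd'(\chi\psi x,\chi\psi y)\leq r/2$. If $s\leq T(r)$, the same quantity is at most
\[
\frac{w(s)}{w(s+t)}\,r=\Big(1-\frac{e^{-s}(1-e^{-t})}{w(s+t)}\Big)r
\leq\Big(1-\frac{e^{-T(r)}\min\{t,1\}}4\Big)r.
\]
This gives \eqref{decay} with $\alpha(r)=re^{-T(r)}/4$ and $\alpha(0)=0$.
\end{proof}

Write $B(x,s)$ and $\overline B(x,s)$ for open and closed $\rho$-balls. From now on, fix $r>0$ such that $\overline B(o,2r)$ is compact, and put
\[
\kappa(x,y)=\max\{r-\rho(x,y),0\}.
\]
A transition of short duration does not increase distances and loses almost no volume. The next lemma turns this observation into a symmetry group.

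\begin{lemma}\label{lem:group}
\begin{itemize}
\item[(a)] Let $\psi_k\in\cS_{t_k}$ with $t_k\to0$. If $\psi_kx_k$ is bounded for some bounded sequence $x_k$ in $\R^n$, then a subsequence of $\psi_k$ converges to an element of $G$.
\item[(b)] The set $G$ is a Lie group. It acts transitively and properly on $\R^n$ and preserves $\rho$ and $\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: balls of equal radius have equal measure.}
Take transition maps $\phi_k$ of durations $t_k\to0$ with $\phi_kx\to y$. If $s'<s$, then $\phi_k(B(x,s'))\subseteq B(y,s)$ for large $k$. Hence $\mu(B(x,s'))\leq e^{ct_k}\mu(B(y,s))$. Let $k\to\infty$ and $s'\uparrow s$, and then exchange $x$ and $y$. This shows that $v(s)=\mu(B(x,s))>0$ is independent of $x$. So is
\[
v_0=\int\kappa(x,z)\,d\mu(z)=\int_0^rv(s)\,ds\in(0,\infty).
\]

\emph{Step 2: short transitions almost preserve $\kappa$.}
For $\psi\in\cS_t$, the function $z\mapsto\kappa(\psi x,\psi z)-\kappa(x,z)$ is nonnegative and $2$-Lipschitz for $\rho$. By \eqref{basic} and Step 1, its integral is at most $(e^{ct}-1)v_0$. If it is at least $\varepsilon>0$ somewhere, then $\frac\varepsilon2v(\frac\varepsilon4)\leq(e^{ct}-1)v_0$. Therefore
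\begin{equation}\label{almost}
\sup_{\psi\in\cS_t}\ \sup_{x,y}\ |\kappa(\psi x,\psi y)-\kappa(x,y)|\longrightarrow0\quad\text{as }t\to0,
\end{equation}
and the supremum is zero at $t=0$.

\emph{Step 3: each ball $\overline B(x,r/4)$ is compact.}
Take transition maps $\phi_k,\chi_k$, with durations tending to zero, such that $\phi_ko\to x$ and $\chi_kx\to o$. Then $\omega_k=\chi_k\phi_k$ satisfies $\omega_ko\to o$. By the Arzel\`a--Ascoli theorem, we may assume that $\omega_k$ converges uniformly on $C=\overline B(o,r)$ to a map $\omega:C\to C$. By \eqref{almost}, $\omega$ preserves the metric $\min\{\rho,r\}=r-\kappa$. A distance-preserving self-map of a compact metric space is onto, so $\omega_k\omega^{-1}\to\id$ uniformly on $C$.

Choose $\varepsilon>0$ so that $C$ contains the closed Euclidean $\varepsilon$-ball about each $p\in\overline B(o,r/2)$. For large $k$, uniformly in $p$, the map $z\mapsto p+z-\omega_k\omega^{-1}z$ sends this ball into itself. Brouwer's theorem gives $p\in\omega_k(C)$. Thus, for large $k$,
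\[
\chi_k(\overline B(x,r/4))\subseteq\overline B(o,r/2)\subseteq\chi_k\phi_k(C).
\]
Since $\chi_k$ is injective, $\overline B(x,r/4)$ lies in the compact set $\phi_k(C)$.

\emph{Step 4: proof of (a).}
After passing to a subsequence, $x_k\to x$ and $\psi_kx$ converges. By Step 3, the closed $r/8$-neighborhood of a compact set is compact. Every $z$ is joined to $x$ by a finite chain with steps of $\rho$-length at most $r/8$. Hence $\psi_kz$ stays in a compact set, and the Arzel\`a--Ascoli theorem applies.

\emph{Step 5: proof of (b).}
By (a) and small-time controllability, the monoid $G$ is transitive. By Step 2, it preserves $\min\{\rho,r\}$. Given $a\in G$, choose $b\in G$ so that $g=ba$ fixes $o$. By (a), some sequence of powers $g^{j_k}$ with $j_1<j_2<\cdots$ converges. Since $g$ preserves $\min\{\rho,r\}$, it follows that $g^{j_{k+1}-j_k}\to\id$ pointwise. By (a) again, the maps $g^{j_{k+1}-j_k-1}$ have a limit point $g'\in G$, and $g'ba=\id$. Each element of $G$ thus has a left inverse in $G$, so $G$ is a group.

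Applying \eqref{basic} and \eqref{decay} to $a$ and $a^{-1}$ shows that $G$ preserves $\mu$ and $\rho$. As a group of isometries, $G$ is a second countable topological group. By (a), it is locally compact and acts properly. By the solution of Hilbert's fifth problem \cite{MZ,Tao}, a second countable locally compact group acting continuously, faithfully and transitively on a connected manifold is a Lie group.
\end{proof}

The identity component $G^0$ is also transitive, and the stabilizer $K\subseteq G^0$ of $o$ is compact. The quotient $G^0/K$ is homeomorphic to $\R^n$. Hence $K$ is a maximal compact subgroup \cite[Lemma 2.14]{CK}, and $G^0/K$ is diffeomorphic to $\R^n$ by the Cartan--Iwasawa--Malcev theorem.

\emph{After a homeomorphic change of coordinates, we may therefore assume that $G$ acts smoothly on $\R^n$.} The remaining lemmas use only $\cS_t$, $\rho$ and $\mu$, which we transport to the new coordinates. They do not use the differential equation.

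Since stabilizers are compact, $G$ preserves a complete Riemannian metric. Let $\dd_0$ be its distance. We regard the Lie algebra $\fg$ of $G$ as a space of vector fields, and $\exp(s\zeta)$ as the flow of $\zeta\in\fg$. Two facts will be used repeatedly.
\begin{itemize}
\item[(F1)] Elements of $G$ and of $\fg$ are determined by their restrictions to any ball $Q$. In particular, $\Vert\cdot\Vert_Q$ is a norm on $\fg$.
\item[(F2)] If $a_k\in G$, $\delta_k\to0^+$ and $\Vert a_k-\id\Vert_Q=O(\delta_k)$, then $a_k=\exp(\delta_k\zeta_k)$ for large $k$, with $\zeta_k$ bounded in $\fg$.
\end{itemize}
The first is a standard property of Riemannian isometries. For the second, properness and (F1) give $a_k\to\id$, and $\Vert\exp\zeta-\id-\zeta\Vert_Q=O(\Vert\zeta\Vert_Q^2)$ for small $\zeta$.

The volume argument in the next lemma is the one used for expanding maps and large-scale contractions \cite{Gro,Cor}.

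\begin{lemma}\label{lem:growth}
\begin{itemize}
\item[(a)] There is $\beta_0\in\mathcal{KL}$ with $\dd_0(\psi x,\psi y)\leq\beta_0(\dd_0(x,y),t)$ for all $t,x,y$ and $\psi\in\cS_t$.
\item[(b)] There are compact sets $F_j\subseteq G^0$, of positive left Haar measure $|F_j|$, such that $|gF_j\triangle F_j|/|F_j|\to0$ for each $g\in G^0$.
\end{itemize}
\end{lemma}

\begin{proof}
The metrics $\rho$ and $\dd_0$ are compatible and invariant under the same transitive group. They are therefore uniformly equivalent: each is uniformly small when the other is small. Put
\[
b(s,t)=\sup\{\dd_0(\psi x,\psi y):\dd_0(x,y)\leq s,\ \psi\in\cS_{t'},\ t'\geq t\}.
\]
By \eqref{decay} and \eqref{decay2}, $b(s,0)\to0$ as $s\to0$, and $b(s,t)\to0$ as $t\to\infty$ when $s$ is small. Subdividing a geodesic gives $b(js,t)\leq jb(s,t)$ for integers $j\geq1$. So $b(s,t)$ is finite and tends to zero in $t$ for every $s$. Being also monotone in each variable, $b$ is bounded by a $\mathcal{KL}$ function. This proves (a).

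Choose $T$ with $b(1,T)\leq1/2$. For an integer $R\geq1$, a transition map of duration $T$ sends closed $\dd_0$-balls of radius $2R$ into such balls of radius $R$. Their measures therefore satisfy $M(2R)\leq e^{cT}M(R)$, and $M$ grows at most polynomially. Hence for each $j$ there is $R_j\geq1$ with $M(R_j+j)\leq(1+1/j)M(R_j)$.

Let $F_j=\{h\in G^0:\dd_0(o,ho)\leq R_j\}$. Invariant Radon measures on $G^0/K$ are unique up to a factor, so we may normalize Haar measure to project onto $\mu$. When $j\geq\dd_0(o,go)$, we obtain
\[
|gF_j\triangle F_j|=2|gF_j\setminus F_j|\leq2\big(M(R_j+j)-M(R_j)\big)\leq2|F_j|/j.\qedhere
\]
\end{proof}

Our next aim is to show that a map in $\cS_t$ is locally within $O(t)$ of an element of $G$. This resembles John's rigidity estimate for maps of small strain \cite{John}, but here nothing is known about derivatives of the maps or of $\rho$. The proof borrows the iteration of maps close to the identity from the theory of Hilbert's fifth problem \cite{Tao}, and the idea of a commutator estimate from \cite{DL}.

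\begin{lemma}\label{lem:tangent}
Let $\psi_k\in\cS_{t_k}$ and $\delta_k\to0^+$. Suppose that $t_k=O(\delta_k)$ and $\Vert\psi_k-\id\Vert_Q=O(\delta_k)$ for some ball $Q$. Put $Y_k=(\psi_k-\id)/\delta_k$.
\begin{itemize}
\item[(a)] The sequence $Y_k$ is bounded on every compact set.
\item[(b)] If $t_k/\delta_k\to0$, a subsequence of $Y_k$ converges uniformly on $Q$ to an element of $\fg$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:group}(a) and (F1), $\psi_k\to\id$.

(a) Suppose that the claim fails. Along a subsequence there are points $y_k\to y$ such that $\varepsilon_k=\Vert\psi_ky_k-y_k\Vert$ satisfies $\varepsilon_k/\delta_k\to\infty$. Also $\varepsilon_k\to0$. Evaluation at $y$ maps $\fg$ onto $\R^n$. The implicit function theorem therefore gives a bounded sequence $\eta_k\in\fg$ such that
\[
\chi_k=\exp(\varepsilon_k\eta_k)\,\psi_k\in\cS_{t_k}
\]
fixes $y_k$. We may assume that $\eta_k\to\eta$. The definition of $\varepsilon_k$ then gives $\Vert\eta(y)\Vert=1$.

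On $Q$ we have $(\chi_k-\id)/\varepsilon_k\to\eta$ uniformly. By convergence of Euler's scheme, for each small $s>0$ the iterates $\chi_k^{\lfloor s/\varepsilon_k\rfloor}$ converge to $\exp(s\eta)$ on a smaller ball. These iterates fix $y_k$, and their durations are at most $st_k/\varepsilon_k\to0$. By Lemma \ref{lem:group}(a), a subsequence converges to an element of $G$ that fixes $y$. By (F1), this element is $\exp(s\eta)$. As $s$ is any small positive number, $\eta(y)=0$, a contradiction.

(b) Define compactly supported probability measures $\nu_x=v_0^{-1}\kappa(x,\cdot)\mu$, and put $A\theta(x)=\int\theta\,d\nu_x$. Let $\theta\in C_c^\infty(\R^n)$. For $a\in G$ we have
\[
A\theta(ax)=\int\theta(az)\,d\nu_x(z).
\]
Hence $A\theta$ is smooth, and $\nabla(A\theta)\cdot\zeta=A(\nabla\theta\cdot\zeta)$ for $\zeta\in\fg$.

As $\theta$ varies, the gradients $\nabla(A\theta)(x)$ span $\R^n$ at each $x$. Indeed, suppose that $\zeta(x)$ is orthogonal to all of them, where $\zeta\in\fg$. Then $\int\nabla\theta\cdot\zeta\,d\nu_x=0$ for every $\theta$, so the flow of $\zeta$ preserves $\nu_x$. This means that $\nu_{\exp(s\zeta)x}=\nu_x$. Since $\kappa(x,\cdot)$ has its only maximum at $x$, we get $\zeta(x)=0$.

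Let $\psi\in\cS_t$. From $\kappa(x,z)\leq\kappa(\psi x,\psi z)$ and \eqref{basic}, we obtain $\psi_*\nu_x\leq e^{ct}\nu_{\psi x}$. Both $\psi_*\nu_x$ and $\nu_{\psi x}$ are probability measures, so
\[
|A\theta(\psi x)-A(\theta\circ\psi)(x)|\leq2(e^{ct}-1)\sup|\theta|.
\]
Take $\psi=\psi_k$, subtract $A\theta(x)$ from both terms, and divide by $\delta_k$. By (a), Taylor's formula and $t_k/\delta_k\to0$,
\[
\nabla(A\theta)\cdot Y_k-A(\nabla\theta\cdot Y_k)\longrightarrow0
\]
locally uniformly. The functions $A(\nabla\theta\cdot Y_k)$ are bounded and equicontinuous, by (a) and because $\kappa$ is Lipschitz for $\rho$. Near any point we may choose $n$ functions $\theta$ whose gradients $\nabla(A\theta)$ are independent. It follows that a subsequence of $Y_k$ converges locally uniformly to a continuous field $Y$.

For small $s>0$, the first $\lfloor s/\delta_k\rfloor$ iterates of $\psi_k$ move points of $Q$ by $O(s)$. Summing the steps and using the continuity of $Y$ gives
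\[
\limsup_{k\to\infty}\big\Vert\psi_k^{\lfloor s/\delta_k\rfloor}-\id-sY\big\Vert_Q\leq s\,\epsilon(s),
\]
where $\epsilon(s)\to0$ as $s\to0$. The durations of these iterates tend to zero. Lemma \ref{lem:group}(a) thus provides $a_s\in G$ with $\Vert a_s-\id-sY\Vert_Q\leq s\,\epsilon(s)$. Letting $s\to0$ and using (F2), we see that $Y$ agrees on $Q$ with an element of $\fg$.
\end{proof}

\begin{lemma}\label{lem:korn}
For each ball $Q$ there are $C_Q,t_Q>0$ such that
\[
\min_{a\in G}\Vert a\psi-\id\Vert_Q\leq C_Q\,t
\qquad\text{for all }t\leq t_Q\text{ and }\psi\in\cS_t.
\]
\end{lemma}

\begin{proof}
The minimum exists by properness. If the claim fails, there are $\psi_k\in\cS_{t_k}$, with $t_k\to0$, for which the minimum $\delta_k$ exceeds $kt_k$. After composing with elements of $G$, we can make each $\psi_k$ fix $o$, so Lemma \ref{lem:group} gives $\delta_k\to0$. Now replace $\psi_k$ by a minimizing $a\psi_k$. By Lemma \ref{lem:tangent}(b), along a subsequence $(\psi_k-\id)/\delta_k\to\zeta\in\fg$ uniformly on $Q$. Then $\Vert\exp(-\delta_k\zeta)\psi_k-\id\Vert_Q/\delta_k\to0$, which contradicts minimality.
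\end{proof}

This uniform bound allows us to average the dynamics over the noncompact group $G^0$.

\begin{lemma}\label{lem:field}
There is a smooth vector field $X$ such that $[X,\fg]\subseteq\fg$ and $o$ is a locally asymptotically stable equilibrium of $X$.
\end{lemma}

\begin{proof}
For a locally bounded measurable field $Z$, put $|Z|_Q=\min_{\zeta\in\fg}\Vert Z-\zeta\Vert_Q$. Weak convergence will mean weak-$*$ convergence in $L^\infty$ on every ball. The seminorms $|\cdot|_Q$ are weakly lower semicontinuous.

\emph{Step 1: a field whose translates are bounded modulo $\fg$.}
Take $t_k\to0^+$. Lemmas \ref{lem:korn} and \ref{lem:tangent}(a) give $\psi_k\in\cS_{t_k}$ such that $Y_k=(\psi_k-\id)/t_k$ is locally bounded. We may assume that $Y_k$ converges weakly to a field $Z$. For $h\in G^0$,
\begin{equation}\label{conj}
h\psi_kh^{-1}x=x+t_k\,h_*Y_k(x)+O(t_k^2),
\end{equation}
uniformly for $(h,x)$ in compact sets.

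Fix $h$ and $Q$. Since $h\psi_kh^{-1}\in\cS_{t_k}$, for large $k$ there is $a_k\in G$ with $\Vert a_kh\psi_kh^{-1}-\id\Vert_Q\leq C_Qt_k$. The $a_k$ lie in a compact subset of $G$, so \eqref{conj} gives $\Vert a_k-\id\Vert_Q=O(t_k)$. By (F2), $a_k=\exp(t_k\zeta_k)$ with $\zeta_k$ bounded. Therefore $\limsup_k\Vert h_*Y_k+\zeta_k\Vert_Q\leq C_Q$, and
\begin{equation}\label{bounded}
|h_*Z|_Q\leq C_Q\qquad\text{for all }h\in G^0\text{ and all }Q.
\end{equation}

\emph{Step 2: smooth averages of $Z$ decrease $\rho$.}
Call a smooth field $X$ \emph{decreasing} if
\begin{equation}\label{visc}
\nabla\theta(x,y)\cdot(X(x),X(y))\leq-\alpha(\rho(x,y))
\end{equation}
whenever $\theta$ is smooth and $\rho-\theta$ has a local minimum at $(x,y)$. A smooth pointwise limit of decreasing fields is decreasing. Adding $\zeta\in\fg$ also preserves the property. Indeed, $\rho$ is constant along $s\mapsto(\exp(s\zeta)x,\exp(s\zeta)y)$, so $\theta$ has a local maximum along this curve at $s=0$.

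For a smooth, compactly supported probability density $p$ on $G^0$, put
\[
p*Z=\int p(h)\,h_*Z\,dh.
\]
The map $h\mapsto h^{-1}x$ is a submersion. Integrating along its fibers writes $(p*Z)(x)$ as $\int L(x,z)Z(z)\,dz$. Here $L$ is a smooth matrix kernel with compact support in $z$, locally uniformly in $x$. Thus convolution with $p$ produces smooth fields, and it turns weak convergence into pointwise convergence.

Let $\rho-\theta$ have a local minimum at $(x,y)$. By \eqref{decay}, for large $k$ and all $h$ in the support of $p$,
\[
\theta(h\psi_kh^{-1}x,h\psi_kh^{-1}y)-\theta(x,y)\leq-t_k\,\alpha(\rho(x,y)).
\]
Divide by $t_k$, integrate against $p$, and use \eqref{conj}. In the limit we find that $p*Z$ is decreasing.

\emph{Step 3: averaging.}
With $F_j$ from Lemma \ref{lem:growth}(b), put $Z_j=|F_j|^{-1}\int_{F_j}h_*Z\,dh$. By \eqref{bounded}, for $g\in G^0$,
\[
|Z_j|_Q\leq C_Q,\qquad
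|g_*Z_j-Z_j|_Q\leq C_Q\frac{|gF_j\triangle F_j|}{|F_j|}\longrightarrow0.
\]
Choose $\zeta_j\in\fg$ so that the sequence $Z_j-\zeta_j$ is bounded on one ball. By the first inequality and (F1), it is bounded on every ball. Pass to a subsequence with a weak limit $Z_\infty$. The second inequality and (F1) give $g_*Z_\infty-Z_\infty\in\fg$ for every $g\in G^0$.

Fix $p$ as in Step 2 and let $X=p*Z_\infty$. Then $X$ is smooth and $X-Z_\infty\in\fg$. Hence $g_*X-X\in\fg$ for all $g\in G^0$, and differentiation gives $[X,\fg]\subseteq\fg$.

Moreover, $p*Z_j=p_j*Z$, where $p_j$ is the convolution of $p$ with $\mathbf 1_{F_j}/|F_j|$. This is again a smooth, compactly supported probability density. So $X$ is the pointwise limit of the decreasing fields $p_j*Z-p*\zeta_j$, and is itself decreasing. After subtracting an element of $\fg$, we may assume that $X(o)=0$.

We finish with the decrease criterion of nonsmooth analysis \cite[Chapter 4]{CLSW}. It states the following. Let $V,\omega$ be continuous and $F$ locally Lipschitz, and suppose that $q\cdot F(z)\leq-\omega(z)$ for every proximal subgradient $q$ of $V$ at every $z$. Then $V(z(t))+\int_0^t\omega(z(s))\,ds$ is nonincreasing along solutions of $\dot z=F(z)$. Proximal subgradients are gradients of quadratic test functions, so \eqref{visc} gives this hypothesis for $V=\rho$, $\omega=\alpha\circ\rho$ and $F(x,y)=(X(x),X(y))$. Thus each solution of $\dot x=X(x)$ satisfies
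\[
\rho(o,x(t))+\int_0^t\alpha(\rho(o,x(s)))\,ds\leq\rho(o,x(0)).
\]
Since small $\rho$-balls about $o$ are compact, $o$ is asymptotically stable.
\end{proof}

\subsection{Characterizations of incremental stability}
The central result identifies the group.

\begin{theorem}\label{thm:main}
Let $\Sigma$ be small-time controllable, have bounded dissipation, and be $\delta_\exists$-GAS with a continuous metric. Then the instantaneous transitions form a Lie group $G$. Its nilradical $N$ is positively graded, and $a\mapsto ao$ is a homeomorphism from $N$ onto $\R^n$ for any $o\in\R^n$.

When $\R^n$ is identified with $N$ in this way:
\begin{itemize}
\item[(i)] $\Sigma$ is $\delta_\exists$-GAS with every left-invariant Riemannian distance $\dd_N$;
\item[(ii)] every continuous $V:\R^n\times\R^n\to\R$ that is nonincreasing along all pairs $(\xi_{x\upsilon},\xi_{x'\upsilon})$ has the form $V(x,x')=W(x^{-1}x')$.
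\end{itemize}
\end{theorem}

\begin{proof}
We use the notation of Subsection \ref{sec:lemmas}. Let $\fk\subseteq\fg$ consist of the fields vanishing at $o$, and let $\mathsf B$ be the Killing form of $\fg$. Since $K$ is compact, $\operatorname{ad}\zeta$ is skew-symmetric for a suitable inner product whenever $\zeta\in\fk$. So $\mathsf B(\zeta,\zeta)\leq0$, with equality only if $\zeta$ is central. A central field is $G^0$-invariant, so it vanishes everywhere if it vanishes at $o$. Thus $\mathsf B$ is negative definite on $\fk$, and
\[
\fg=\fk\oplus\fn,\qquad\fn=\{\zeta\in\fg:\mathsf B(\zeta,\fk)=0\}.
\]

Let $X$ be given by Lemma \ref{lem:field}. The map $D\zeta=[X,\zeta]$ is a derivation of $\fg$, so it is skew for $\mathsf B$. It preserves $\fk$ because $X(o)=0$. Consequently it preserves $\fn$, and its eigenvalues on $\fk$ have zero real part.

The local flow $\varphi_t$ of $X$ carries $\zeta\in\fg$ to $e^{-tD}\zeta$ and fixes $o$. Hence, for small $t$ and $\zeta$,
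\[
\varphi_t(\exp(\zeta)o)=\exp(e^{-tD}\zeta)o.
\]
The map $\zeta\mapsto\exp(\zeta)o$ from $\fn$ to $\R^n$ is a local diffeomorphism at $0$. By the last identity, it carries the linear field $-D|_{\fn}$ to $X$. Since $o$ is asymptotically stable, every eigenvalue of $D|_{\fn}$ has positive real part.

Let $\fg_\lambda$ be the sum of the real generalized eigenspaces of $D$ for eigenvalues of real part $\lambda$. Because $D$ is a derivation, $[\fg_\lambda,\fg_{\lambda'}]\subseteq\fg_{\lambda+\lambda'}$. We have shown that $\fg_0=\fk$ and $\fn=\bigoplus_{\lambda>0}\fg_\lambda$. So $\fn$ is a positively graded, hence nilpotent, ideal. Every nilpotent ideal lies in the kernel of $\mathsf B$, and thus in $\fn$. Therefore $\fn$ is the Lie algebra of the nilradical $N$.

The orbit $No$ is open. As $N$ is normal in the transitive group $G^0$, all its orbits are open, so there is only one. The stabilizer in $N$ is discrete. Hence $a\mapsto ao$ is a covering of the simply connected space $\R^n$, and so a homeomorphism.

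The metric $\dd_0$ is a left-invariant Riemannian distance on $N$, and any two such distances are bi-Lipschitz equivalent. So (i) follows from Lemma \ref{lem:growth}(a). For (ii), continuity gives $V(ax,ax')\leq V(x,x')$ for $a\in G$. Since $G$ is a group, equality holds. Left translation by $x^{-1}$ gives $V(x,x')=V(o,x^{-1}x')$.
\end{proof}

We call $N$ the \emph{group of $\Sigma$}. It depends only on the transition maps, and its isomorphism class is invariant under homeomorphic changes of coordinates. Part (ii) applies in particular to all $\delta_\exists$-GAS and $\delta_\exists$-ISS Lyapunov functions in the sense of \cite{ZM}.

\begin{remark}
The closest earlier results belong to metric geometry. A connected, locally compact metric space with a transitive isometry group and an exact dilation is a positively graded group \cite[Theorem 1.4]{CK}; see also \cite{Sie,LN}. The use of the Killing form above follows \cite{CK}. In Theorem \ref{thm:main}, homogeneity is a conclusion, and a $\mathcal{KL}$ estimate with a volume bound takes the place of the dilation.

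In control theory, the error $x^{-1}x'$ is used for systems given on a Lie group from the outset \cite{BB}, and invariance of a Riemannian metric under the input fields is imposed as a design condition in \cite{MS}.
\end{remark}

Theorem \ref{thm:main} yields a Lyapunov characterization for unbounded input sets, by a function of $n$ variables in place of $2n$. A \emph{graded group law} on $\R^n$ will mean a multiplication transported by a homeomorphism from a positively graded group $N$. We write $o$ for its identity and $\dd_N$ for a left-invariant Riemannian distance.

\begin{theorem}\label{thm:lyap}
Let $\Sigma$ be small-time controllable and have bounded dissipation. The following are equivalent:
\begin{itemize}
\item[(1)] $\Sigma$ is $\delta_\exists$-GAS with a continuous metric.
\item[(2)] $\Sigma$ is $\delta_\exists$-GAS with the distance $\dd_N$ of a graded group law.
\item[(3)] There are a graded group law, a continuous $W:\R^n\to\R_0^+$, and $\underline\alpha,\overline\alpha\in\mathcal K_\infty$ such that, for all $z,x,x',t,\upsilon$,
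\begin{gather*}
\underline\alpha(\dd_N(o,z))\leq W(z)\leq\overline\alpha(\dd_N(o,z)),\\
W\big(\xi_{x\upsilon}(t)^{-1}\xi_{x'\upsilon}(t)\big)\leq e^{-t}\,W(x^{-1}x').
\end{gather*}
\end{itemize}
\end{theorem}

\begin{proof}
Statement (3) gives (2) with $\beta(s,t)=\underline\alpha^{-1}(e^{-t}\overline\alpha(s))$, and (2) gives (1).

Assume (1). Take the group of $\Sigma$, with $\dd_N=\dd_0$, and let $\beta_0$ be as in Lemma \ref{lem:growth}. By Sontag's lemma on $\mathcal{KL}$ functions \cite{Son}, there are $\underline\alpha,\overline\alpha\in\mathcal K_\infty$ with $\underline\alpha(\beta_0(s,t))\leq e^{-2t}\overline\alpha(s)$. Put
\[
V(x,x')=\sup\{e^t\underline\alpha(\dd_0(\psi x,\psi x')):t\geq0,\ \psi\in\cS_t\}.
\]
Then $\underline\alpha(\dd_0)\leq V\leq\overline\alpha(\dd_0)$, and $V(\psi x,\psi x')\leq e^{-t}V(x,x')$ for $\psi\in\cS_t$. The terms with $t\geq T$ are at most $e^{-T}\overline\alpha(\dd_0(x,x'))$. Those with $t\leq T$ are locally equicontinuous, by Lemma \ref{lem:growth}(a). Hence $V$ is continuous, and Theorem \ref{thm:main}(ii) provides $W$.
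\end{proof}

The two questions raised after the definition of $\delta_\exists$-GAS can now be settled. The metric can always be taken to be $\dd_N$, no other geodesic choice differs from it at large scales, and the group decides whether Euclidean coordinates exist.

\begin{theorem}\label{thm:coord}
Assume the hypotheses of Theorem \ref{thm:main}, and let $N$ be the group of $\Sigma$.
\begin{itemize}
\item[(a)] If $\Sigma$ is $\delta_\exists$-GAS with a compatible geodesic metric $\dd$, then $\dd\leq C(1+\dd_N)$ and $\dd_N\leq C(1+\dd)$ for some $C>0$.
\item[(b)] $\Sigma$ is $\delta$-GAS in some coordinates if and only if $N$ is abelian. This always holds for $n\leq2$. For $n=3$, the only other possibility is the Heisenberg group.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Left translations belong to $G$. By \eqref{basic},
\[
\dd(o,x^{-1}y)\leq\beta(\dd(x,y),0),\qquad\dd(x,y)\leq\beta(\dd(o,x^{-1}y),0).
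\]
The metrics $\dd$ and $\dd_N$ define the same neighborhoods of $o$, and $\dd_N(x,y)=\dd_N(o,x^{-1}y)$. So there is $\varepsilon>0$ such that either distance is at most $1$ whenever the other is at most $\varepsilon$. Subdividing geodesics proves (a).

(b) If $N$ is abelian, then $(N,\dd_N)$ is isometric to Euclidean space, and Theorem \ref{thm:main}(i) applies.

Conversely, apply (a) to $\dd(x,y)=\Vert\Phi(x)-\Phi(y)\Vert$. A $\dd_N$-ball of radius $R\geq1$ is covered by $O(R^n)$ unit balls of $\dd$, each of which lies in a $\dd_N$-ball of radius $2C$. Its Haar measure is therefore $O(R^n)$. By Guivarc'h's theorem \cite{Gui}, this measure is comparable to $R^q$, where
\[
q=\dim\fn+\dim[\fn,\fn]+\dim[\fn,[\fn,\fn]]+\cdots.
\]
Hence $[\fn,\fn]=0$. Finally, the Heisenberg algebra is the only nonabelian nilpotent Lie algebra of dimension at most three.
\end{proof}

By a \emph{contraction metric} we mean a smooth Riemannian metric on $\R^n$, not assumed complete, for which each transition map of duration $t$ is $e^{-\lambda t}$-Lipschitz, where $\lambda>0$ is fixed \cite{LS}. Such metrics are determined much more tightly.

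\begin{corollary}\label{cor:contr}
Let $\Sigma$ be small-time controllable, have bounded dissipation, and have a contraction metric. Then the group law of $\Sigma$ is smooth in the original coordinates, and every contraction metric is left-invariant. In particular, every contraction metric is complete, is determined by its value at one point, and is flat if $n\leq2$.
\end{corollary}

\begin{proof}
The distance of a contraction metric is continuous and nonincreasing along pairs of trajectories. By Theorem \ref{thm:main}(ii), $N$ preserves it. By the Myers--Steenrod theorem \cite{MySt}, the distance-preserving bijections form a Lie group that acts smoothly in the original coordinates. The inclusion of $N$ in this group is a continuous homomorphism, hence smooth. So $a\mapsto ao$ is a smooth equivariant bijection, and therefore a diffeomorphism. The other assertions follow from left invariance, since $N$ is abelian for $n\leq2$.
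\end{proof}

Without a contraction metric, only continuity of the group law in the original coordinates is claimed. Smoothness of $W$ in Theorem \ref{thm:lyap} is not claimed either.

The same group also governs incremental input-to-state stability.

\begin{theorem}\label{thm:iss}
Assume the hypotheses of Theorem \ref{thm:main}, let $N$ be the group of $\Sigma$, and let $\mathsf U$ be convex. The following are equivalent:
\begin{itemize}
\item[(1)] $\Sigma$ is $\delta_\exists$-ISS with a continuous metric.
\item[(2)] $\Sigma$ is $\delta_\exists$-ISS with $\dd_N$.
\end{itemize}
When they hold, $\Sigma$ is $\delta$-ISS in some coordinates if and only if $N$ is abelian.
\end{theorem}

\begin{proof}
Clearly (2) implies (1). Assume \eqref{iss} with a continuous metric $\dd$, and build $\dd'$ and $\rho$ from $\dd$ as in Lemma \ref{lem:rho}. Put $\upsilon_\lambda=(1-\lambda)\upsilon+\lambda\upsilon'$ for $0\leq\lambda\leq1$. The continuous path $\lambda\mapsto\xi_{x\upsilon_\lambda}(t)$ has $\dd$-diameter at most $\gamma(\Vert\upsilon-\upsilon'\Vert_\infty)$. By \eqref{sandwich},
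\[
\rho(\xi_{x\upsilon}(t),\xi_{x\upsilon'}(t))\leq2\beta\big(\gamma(\Vert\upsilon-\upsilon'\Vert_\infty),0\big).
\]
Let $\gamma_0(s)$ be the supremum of $\dd_N(\xi_{x\upsilon}(t),\xi_{x\upsilon'}(t))$ over all $x,t$ and all inputs with $\Vert\upsilon-\upsilon'\Vert_\infty\leq s$. Since $\rho$ and $\dd_N$ are uniformly equivalent, $\gamma_0(s)\to0$ as $s\to0$. Subdividing the segment $\upsilon_\lambda$ gives $\gamma_0(js)\leq j\gamma_0(s)$. So $\gamma_0$ is finite and bounded by a $\mathcal K_\infty$ function. Statement (2) follows from the triangle inequality and Theorem \ref{thm:main}(i).

If $N$ is abelian, then $\dd_N$ is Euclidean in suitable coordinates. The converse follows from Theorem \ref{thm:coord}(b).
\end{proof}

\subsection{Examples}

\begin{example}[Every positively graded group occurs]
Let $N$ be positively graded, and identify it with $\R^n$ by exponential coordinates. Let $\sigma_t$ be the automorphism acting on $\fn_\lambda$ as $e^{-\lambda t}$, and let $f_0$ be the generator of this flow. Take a basis $f_1,\dots,f_n$ of right-invariant fields, and consider
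\[
\dot x=f_0(x)+\sum_{i=1}^nu_if_i(x),\qquad u\in\R^n.
\]
Its transition maps of duration $t>0$ are exactly the maps $x\mapsto b\,\sigma_t(x)$ with $b\in N$. They contract exponentially any left-invariant Riemannian metric for which the $\fn_\lambda$ are orthogonal. They multiply Haar measure by $e^{-ct}$, where $c=\sum_\lambda\lambda\dim\fn_\lambda$. All hypotheses of Theorem \ref{thm:main} hold, and $G$ is the group of left translations of $N$.
\end{example}

\begin{example}[A quadratic system with no Euclidean coordinates]
Consider
\[
\dot x_1=-x_1+u_1,\qquad\dot x_2=-x_2+x_1,\qquad\dot x_3=-2x_3+x_1^2+u_2,\qquad u\in\R^2.
\]
It is forward complete and has divergence $-4$. It is small-time controllable, because $u_1$ steers $(x_1,x_2)$ and $u_2$ steers $x_3$. Along the variational equation, the form $\omega=dx_3-2x_2\,dx_1$ satisfies $\dot\omega=-2\omega$. Hence $P=dx_1^2+dx_2^2+\omega^2$ satisfies
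\[
\dot P=-2dx_1^2+2dx_1dx_2-2dx_2^2-4\omega^2\leq-P,
\]
so $P$ is a contraction metric. It is left-invariant for the Heisenberg product
\[
a\cdot x=(a_1+x_1,\ a_2+x_2,\ a_3+x_3+2a_2x_1),
\]
so its large balls have volume of order $R^4$. By Corollary \ref{cor:contr}, the group of the system is not abelian. The system is therefore $\delta_\exists$-GAS, but not $\delta$-GAS in any coordinates.

Nor is it $\delta_\exists$-ISS with any continuous metric. The input $(s,0)$ has the equilibrium $p_s=(s,s,s^2/2)$, and $p_s^{-1}\cdot p_{s+1}=(1,1,\frac12-s)$. The $P$-distance from $p_s$ to $p_{s+1}$ is thus unbounded, and Theorem \ref{thm:iss} applies.
\end{example}

\begin{example}[Neither hypothesis can be dropped]
The following scalar systems are $\delta_\exists$-GAS with a continuous metric but not $\delta$-GAS in any coordinate, in contrast with Theorem \ref{thm:coord}(b).

The system $\dot x=1$ has bounded dissipation and contracts the metric $|e^{-x}-e^{-y}|$. If it were $\delta$-GAS in some coordinate, subdividing intervals would give a transition map of positive duration with $|\phi x-\phi y|\leq(|x-y|+1)/2$ in that coordinate. Such a map has bounded orbits, which is impossible here.

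The system $\dot x=(1+x^2)(u-x)$, $u\in\R$, is small-time controllable. With $z=\arctan x$ it reads $\dot z=u-\tan z$, so it contracts $|z-z'|$. The input $u=k$, applied for time $s/k$, moves $z$ to $z+s$ in the limit $k\to\infty$, provided that $s>0$ and $z+s<\pi/2$. A homeomorphism $\Phi:(-\pi/2,\pi/2)\to\R$ making the system $\delta$-GAS would therefore satisfy
\[
|\Phi(s+1)-\Phi(s)|\leq\beta(|\Phi(1)-\Phi(0)|,0)\qquad\text{for }0<s<\pi/2-1.
\]
The left side is unbounded, a contradiction.
\end{example}

\end{document}
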